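\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\beps}{\bm\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\normo}[1]{\norm{#1}_1}
\newcommand{\normf}[1]{\norm{#1}_{\mathrm F}}
\newcommand{\normn}[1]{\norm{#1}_{\mathrm{nuc}}}
\newcommand{\normm}[1]{\norm{#1}_{\max}}
\newcommand{\normreg}[1]{\norm{#1}_{\mathrm{reg}}}
\newcommand{\iprod}[1]{\langle#1\rangle}
\DeclareMathOperator*{\argmin}{argmin}

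\title{A Short Proof of Consistency for PCA and\\ Sparse Regression with Oblivious Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized Huber estimators attain optimal error rates for principal component analysis (PCA) and sparse regression under independent symmetric noise whose entries are small only with probability $\alpha$. This was shown by d'Orsi, Liu, Nasser, Novikov, Steurer and Tiegel~\cite{source}. We give a short proof of their guarantees, with the same estimators, assumptions, rates and success probabilities.

The proof replaces the random terms of the loss, one at a time, by linear functions with random signs. Once the regularizer is subtracted, the supremum to be controlled is nonnegative and has a tiny expectation, so Markov's inequality suffices. This removes the covering arguments for approximately low-rank matrices and approximately sparse vectors. It also avoids their usual substitutes: symmetrization, concentration of empirical processes, and peeling.
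\end{abstract}

\tableofcontents

\section{Introduction}

When an adversary corrupts data without seeing it, a hidden parameter can often be recovered with vanishing error even if almost every observation is corrupted. A standard model of such \emph{oblivious} outliers asks only that the noise entries be independent and symmetric about zero, and that each be small with probability at least $\alpha$. No moments are assumed, and $\alpha$ may tend to zero. We consider two problems in this model.\footnote{Random objects are set in bold. The symbols $O(\cdot)$ and $\gtrsim$ hide absolute constants.}
\begin{description}
\item[\normalfont\emph{Principal component analysis:}] estimate a matrix $L^*\in\R^{n\times n}$ of rank $r$ from $\bm Y=L^*+\bm N$.
\item[\normalfont\emph{Sparse regression:}] estimate a vector $\beta^*\in\R^d$ with at most $k$ nonzero entries from $X\in\R^{n\times d}$ and $\bm y=X\beta^*+\bm\eta$.
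\end{description}

\paragraph{Principal component analysis.}
Cand\`es, Li, Ma and Wright~\cite{CLMW} recovered an incoherent $L^*$ exactly when the inliers are noiseless, and Zhou et al.~\cite{ZLW} allowed a small amount of inlier noise. The optimal rate under a bound on the entries of $L^*$ is due to d'Orsi et al.~\cite{source}. Most of the work in their proof goes into restricted strong convexity of the Huber loss. They cover a cone of approximately low-rank matrices using Sudakov minoration, apply Bernstein's inequality at each point of the cover, and extend the bound to the remaining points. A later framework~\cite{SoS} handles more general signal sets. It also rests on covering numbers, and it gives slower rates for the two problems above.

\paragraph{Linear regression.}
Consistent estimators for Gaussian designs were found in~\cite{TJSO,BJKK,SBRJ}, and for well-spread deterministic designs in~\cite{dNS}. Optimal guarantees in the sparse case were proved in~\cite{source} by a second covering argument, in which the passage from the cover to the cone must also handle a discontinuous truncation.

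\paragraph{Lipschitz losses.}
A separate literature studies penalized Lipschitz losses, including the Huber loss, through empirical process theory~\cite{EvdG,ACL,CLL,LW}. Its theorems are stated under other assumptions, but its method is the closest to ours. One bounds the curvature of the expected loss and then controls the fluctuations, typically by combining symmetrization, the Ledoux--Talagrand contraction principle, a concentration inequality for suprema, and peeling or localization.

\paragraph{Our contribution.}
We derive all three upper bounds of~\cite{source} from one inequality for the Huber loss (Theorem~\ref{thm:meta}). Its proof consists of a one-dimensional comparison of a few lines, followed by Markov's inequality. For PCA and for regression with a fixed design, the only outside tools are Hoeffding's inequality and the textbook net bound for the spectral norm. For Gaussian designs we also quote a standard estimate on Gaussian matrices, which is used only to check properties of the design. We do not revisit the lower bound of~\cite{source}.

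\section{Results}\label{sec:results}

The three theorems of this section are Theorems 2.1--2.3 of~\cite{source}. For $h>0$, the Huber penalty and the Huber loss of a vector or matrix $v$ are
\[
f_h(t):=\begin{cases}t^2/2&\text{if }|t|\le h,\\ h(|t|-h/2)&\text{if }|t|>h,\end{cases}
\qquad\qquad F_h(v):=\sum_i f_h(v_i)\,.
\]

\subsection{Oblivious principal component analysis}

Given $\zeta\ge0$ and $\rho>0$, put $h=\zeta+\rho/n$ and let
\begin{equation}\label{eq:pca}
\hat{\bm L}\in\argmin_{\normm{L}\le\rho/n}\Big(F_h(\bm Y-L)+100h\sqrt n\,\normn{L}\Big)\,.
\end{equation}

\begin{theorem}\label{thm:pca}
Let $\bm Y=L^*+\bm N$, where $L^*\in\R^{n\times n}$ has rank $r$ and $\normm{L^*}\le\rho/n$. Assume that the entries of $\bm N$ are independent and symmetric, with $\Pr(|\bm N_{ij}|\le\zeta)\ge\alpha$ for all $i,j$. Then, with probability at least $1-2^{-n}$,
\[
\normf{\hat{\bm L}-L^*}\le O\Big(\frac{\sqrt{rn}}{\alpha}\Big)\cdot(\zeta+\rho/n)\,.
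\]
\end{theorem}

\subsection{Sparse regression}

Let $S$ be the support of $\beta^*$, with $|S|\le k$. We assume that, for some $\lambda>0$ and $m\in[n]$, the design $X$ has the following properties. In the last two, $u$ ranges over the vectors with $\normo{u_S}\ge0.1\normo{u}$.
\begin{enumerate}
\item Each column of $X$ has Euclidean norm at most $\sqrt n$.
\item \emph{Restricted eigenvalue:} $\frac1n\norm{Xu}^2\ge\lambda\norm{u}^2$.
\item \emph{Well-spreadness:} $\norm{(Xu)_J}\ge\frac12\norm{Xu}$ whenever $J\subseteq[n]$ and $|J|\ge n-m$.
\end{enumerate}
The estimator, with a scale parameter $\nu>0$, is
\begin{equation}\label{eq:reg}
\hat{\bm\beta}\in\argmin_{\beta\in\R^d}\Big(F_2(\bm y-X\beta)+100\sqrt{\nu n\log d}\,\normo{\beta}\Big)\,.
\end{equation}

\begin{theorem}\label{thm:reg}
Let $\bm y=X\beta^*+\bm\eta$, where $X$ has properties 1--3 with $m\gtrsim\frac{k\log d}{\lambda\alpha^2}$. Assume that the entries of $\bm\eta$ are independent and symmetric, with $\Pr(|\bm\eta_i|\le1)\ge\alpha$ for all $i$. Then, for $\nu=1$ and with probability at least $1-d^{-10}$,
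\[
\frac1n\norm{X(\hat{\bm\beta}-\beta^*)}^2\le O\Big(\frac{k\log d}{\lambda\alpha^2n}\Big)
\qquad\text{and}\qquad
\norm{\hat{\bm\beta}-\beta^*}^2\le O\Big(\frac{k\log d}{\lambda^2\alpha^2n}\Big)\,.
\]
\end{theorem}

When the design is Gaussian, the noise may be deterministic.\footnote{The statement in \cite[Theorem 2.3]{source} refers to the estimator with $\nu=1$. Its proof uses the scaled penalty of \eqref{eq:reg}, as we do.}

\begin{theorem}\label{thm:gauss}
Let $\bm y=\bm X\beta^*+\eta$, where the rows of $\bm X$ are independent samples from $N(0,\Sigma)$, and $\eta$ is a fixed vector with $\alpha n$ entries in $[-1,1]$. Let $\nu$ be the largest diagonal entry of $\Sigma$ and $\lambda>0$ its smallest eigenvalue. If $n\gtrsim\frac{\nu k\log d}{\lambda\alpha^2}$, then with probability at least $1-d^{-10}$,
\[
\frac1n\norm{\bm X(\hat{\bm\beta}-\beta^*)}^2\le O\Big(\frac{\nu k\log d}{\lambda\alpha^2n}\Big)
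\qquad\text{and}\qquad
\norm{\hat{\bm\beta}-\beta^*}^2\le O\Big(\frac{\nu k\log d}{\lambda^2\alpha^2n}\Big)\,.
\]
\end{theorem}

\section*{Notation and outline}

\paragraph{Notation.}
Throughout, $0<\alpha\le1$ and $k\ge1$. We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix. The Frobenius and nuclear norms are $\normf{\cdot}$ and $\normn{\cdot}$, and $\normm{\cdot}$ is the largest absolute value of an entry. A star on a norm denotes its dual. The restriction of $v$ to the coordinates in $J$ is $v_J$, and $x_+=\max(x,0)$. The symbol $\beps$ denotes a vector or matrix of independent uniform signs, independent of everything else.

\paragraph{Outline.}
Section~\ref{sec:techniques} explains the idea, and Section~\ref{sec:meta} proves the main inequality. Sections~\ref{sec:pca}, \ref{sec:reg} and~\ref{sec:gauss} deduce the three theorems. The appendices contain a one-dimensional estimate for $f_h$ and the standard tail bounds.

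\section{Techniques}\label{sec:techniques}

Take PCA as the example, and let $\gamma=100h\sqrt n$. Moving from $L^*$ to a feasible point $L^*+\Delta$ increases the expected loss by at least $\alpha F_{\rho/n}(\Delta)\ge\frac\alpha4\normf{\Delta}^2$. The actual increase may fall short of this. A shortfall of $\gamma\normn{\Delta}$ is harmless, since the regularizer makes up for all but $O(\gamma\sqrt r\normf{\Delta})$ of it. So the quantity to control is
\[
\bm Z=\max_\Delta\Big[\alpha F_{\rho/n}(\Delta)-\big(F_h(\bm N-\Delta)-F_h(\bm N)\big)-\gamma\normn{\Delta}\Big]\,.
\]

\paragraph{Replacing the loss by random signs.}
Apart from the last term, the bracket is a sum of independent $2h$-Lipschitz functions of single entries of $\Delta$, each with nonpositive mean. Replacing such a function by $t\mapsto\pm2ht$, with a random sign, cannot decrease $\E\bm Z$. After all replacements the bracket reads $2h\iprod{\beps,\Delta}-\gamma\normn{\Delta}$.

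\paragraph{The first moment is enough.}
The maximum of the last expression is exactly zero unless $\norm{\beps}>50\sqrt n$, which is exponentially unlikely. Hence $\E\bm Z$ is exponentially small. Since $\bm Z\ge0$, Markov's inequality gives failure probability $2^{-n}$, for all directions and all sizes of $\Delta$ at once. In particular, the PCA proof does not need to place the error in a cone or on a sphere.

\begin{remark}[Origin of the ingredients]
The replacement step, Lemma~\ref{lem:compare}, is a form of the contraction principle~\cite[Theorem 4.12]{LT}, whose classical proof also treats one coordinate at a time. Up to a factor $2$, its statement follows from symmetrization and \cite[Theorem 7]{MZ}. Our proof of it is direct. Other contraction principles that avoid symmetrization appear in~\cite{KC}. Keeping a negative term inside the supremum is the idea behind offset Rademacher complexity~\cite{LRS}, where that term is quadratic. Bounding the fluctuations by a multiple of the regularizer plus a constant follows~\cite{EvdG}. The deterministic steps (Lemma~\ref{lem:nuclear}, and the cone and rescaling steps in Lemma~\ref{lem:reg}) are standard~\cite{RFP,BRT} and are also used in~\cite{source}.
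\end{remark}

\section{Meta-Theorem}\label{sec:meta}

The following lower bound on the increase of the Huber loss holds for any design and any regularizing norm.

\begin{theorem}\label{thm:meta}
Let $0<\tau\le h$. Let $\bm\eta\in\R^q$ have independent symmetric entries, and let $0\le\alpha_i\le\Pr(|\bm\eta_i|\le h-\tau)$. Fix $X\in\R^{q\times d}$, a norm $\normreg{\cdot}$ on $\R^d$ and numbers $b,D,\delta>0$, and put
\[
\omega:=\E\big(2h\normreg{X^\top\beps}^*-b\big)_+\,.
\]
Then, with probability at least $1-\delta$, every $u$ with $\normreg{u}\le D$ satisfies
\begin{equation}\label{eq:meta}
\sum_{i=1}^q\alpha_if_\tau\big((Xu)_i\big)\le F_h(\bm\eta-Xu)-F_h(\bm\eta)+b\normreg{u}+\frac{D\omega}{\delta}\,.
\end{equation}
\end{theorem}

The proof rests on one lemma.

\begin{lemma}[Comparison with random signs]\label{lem:compare}
Let $\ell>0$, and let $\bm g_1,\dots,\bm g_q:\R\to\R$ be independent random $\ell$-Lipschitz functions with $\bm g_i(0)=0$ and $\E\bm g_i(t)\le0$ for all $t\in\R$. If $a,x_1,\dots,x_q$ are continuous real functions on a nonempty compact set $U\subseteq\R^d$, then
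\[
\E\max_{u\in U}\Big[a(u)+\sum_i\bm g_i(x_i(u))\Big]\le\E\max_{u\in U}\Big[a(u)+\ell\sum_i\beps_ix_i(u)\Big]\,.
\]
\end{lemma}

\begin{proof}
Replace $\bm g_i$ by $t\mapsto\ell\beps_it$, one index at a time. In each step, condition on the other $q-1$ functions and absorb their terms into $a$. It therefore suffices to treat $q=1$, and we drop the index.

Define real numbers $\mu$ and $c$ by
\[
\max_U\,(a+\ell x)=\mu+\ell c\,,\qquad\max_U\,(a-\ell x)=\mu-\ell c\,.
\]
The right-hand side of the lemma equals $\mu$. The two equations give $a+\ell|x-c|\le\mu$ on $U$, so for every $u\in U$,
\[
a(u)+\bm g(x(u))\le a(u)+\ell|x(u)-c|+\bm g(c)\le\mu+\bm g(c)\,.
\]
Take the maximum over $u$ and then the expectation. Since $c$ is deterministic, $\E\bm g(c)\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:meta}]
Let $\bm g_i(t):=\alpha_if_\tau(t)-f_h(\bm\eta_i-t)+f_h(\bm\eta_i)$. These functions are independent, $2h$-Lipschitz and zero at the origin, and $\E\bm g_i(t)\le0$ by Lemma~\ref{lem:huber}. Put
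\[
\bm Z:=\max_{\normreg{u}\le D}\Big[\sum_i\bm g_i\big((Xu)_i\big)-b\normreg{u}\Big]\,.
\]
The choice $u=0$ shows that $\bm Z\ge0$. By Lemma~\ref{lem:compare},
\[
\E\bm Z\le\E\max_{\normreg{u}\le D}\Big[2h\iprod{X^\top\beps,u}-b\normreg{u}\Big]=D\omega\,.
\]
By Markov's inequality, $\bm Z\le D\omega/\delta$ with probability at least $1-\delta$. This is \eqref{eq:meta}.
\end{proof}

\section{Principal component analysis with oblivious outliers (Theorem~\ref{thm:pca})}\label{sec:pca}

We prove the theorem with an explicit constant.

\begin{theorem*}[Restatement of Theorem~\ref{thm:pca}]
With probability at least $1-2^{-n}$, every minimizer in \eqref{eq:pca} satisfies $\normf{\hat{\bm L}-L^*}\le1204\,h\sqrt{rn}/\alpha$.
\end{theorem*}

The rank enters only through the following inequality.

\begin{lemma}\label{lem:nuclear}
Every $\Delta\in\R^{n\times n}$ satisfies $\normn{L^*}-\normn{L^*+\Delta}+\normn{\Delta}\le3\sqrt r\,\normf{\Delta}$.
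\end{lemma}

\begin{proof}
Let $P$ and $Q$ be the orthogonal projections onto the column and row spaces of $L^*$. Write $\Delta=\Delta_1+\Delta_2$ with $\Delta_1=P\Delta+(I-P)\Delta Q$ and $\Delta_2=(I-P)\Delta(I-Q)$. The matrices $L^*$ and $\Delta_2$ have orthogonal column spaces and orthogonal row spaces, so their nuclear norms add. Thus
\[
\normn{L^*+\Delta}\ge\normn{L^*}+\normn{\Delta_2}-\normn{\Delta_1}\ge\normn{L^*}+\normn{\Delta}-2\normn{\Delta_1}\,.
\]
Finally, $\Delta_1$ has rank at most $2r$ and is orthogonal to $\Delta_2$, so $\normn{\Delta_1}\le\sqrt{2r}\,\normf{\Delta}$.
\end{proof}

\paragraph{Putting everything together.}
One application of Theorem~\ref{thm:meta} now gives the result.

\begin{proof}[Proof of Theorem~\ref{thm:pca}]
Let $\gamma=100h\sqrt n$. Apply Theorem~\ref{thm:meta} to the noise $\bm N$, the identity map on $\R^{n\times n}$ and the nuclear norm, with
\[
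\tau=\rho/n\,,\qquad\alpha_i=\alpha\,,\qquad b=\gamma\,,\qquad D=2hn^{3/2}\,,\qquad\delta=2^{-n}\,.
\]
By Fact~\ref{fact:tail}, $\omega=2h\,\E(\norm{\beps}-50\sqrt n)_+\le h\,81^ne^{-2500n/8}\le he^{-300n}$. Hence $D\omega/\delta\le h^2$.

The entries of $\bm\Delta:=\hat{\bm L}-L^*$ lie in $[-2\tau,2\tau]$, so $\normn{\bm\Delta}\le D$. On this interval $f_\tau(t)\ge t^2/4$. Using in turn \eqref{eq:meta}, the optimality of $\hat{\bm L}$ and Lemma~\ref{lem:nuclear}, we get with probability at least $1-2^{-n}$ that
\begin{align*}
\frac\alpha4\normf{\bm\Delta}^2
&\le F_h(\bm N-\bm\Delta)-F_h(\bm N)+\gamma\normn{\bm\Delta}+h^2\\
&\le\gamma\big(\normn{L^*}-\normn{L^*+\bm\Delta}+\normn{\bm\Delta}\big)+h^2\\
&\le300h\sqrt{rn}\,\normf{\bm\Delta}+h^2\,.
\end{align*}
So either $\normf{\bm\Delta}\le h$ or $\normf{\bm\Delta}\le4h(300\sqrt{rn}+1)/\alpha$. Both imply the claim when $r\ge1$.

In the degenerate case $L^*=0$, convexity shows that the objective at $L$ exceeds the objective at $0$ by at least $(\gamma-\norm{\nabla F_h(\bm N)})\normn{L}$. The entries of $\nabla F_h(\bm N)/h$ are independent, centered and in $[-1,1]$. By Fact~\ref{fact:tail}, $\hat{\bm L}=0$ except with probability $81^ne^{-1250n}\le2^{-n}$.
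\end{proof}

\section{Sparse linear regression with oblivious outliers (Theorem~\ref{thm:reg})}\label{sec:reg}

In this section and the next we take $d\ge2$, since the claims are empty for $d=1$. Put
\begin{equation}\label{eq:params}
\gamma:=100\sqrt{n\log d}\,,\qquad s:=4\sqrt{k/\lambda}\,,\qquad R:=\frac{24\gamma s}{\alpha n}=9600\sqrt{\frac{k\log d}{\lambda\alpha^2n}}\,.
\end{equation}

\begin{theorem*}[Restatement of Theorem~\ref{thm:reg}]
If $m\ge nR^2$, then with probability at least $1-d^{-10}$, every minimizer in \eqref{eq:reg} with $\nu=1$ satisfies $\lambda\norm{\hat{\bm\beta}-\beta^*}^2\le\frac1n\norm{X(\hat{\bm\beta}-\beta^*)}^2\le R^2$.
\end{theorem*}

Let $\cK:=\{u:\normo{u}\le4\normo{u_S}\}$, and note that $\normo{u}\le4\sqrt k\,\norm{u}$ on $\cK$. We state the next lemma so that it also covers Gaussian designs.

\begin{lemma}\label{lem:reg}
Let the columns of $X$ have norm at most $2\sqrt n$. Let $\bm\eta$ have independent symmetric entries with $\Pr(|\bm\eta_i|\le1)\ge\alpha_i\ge0$. Let $\cE$ be a seminorm such that every $u\in\cK$ with $\cE(u)=R$ satisfies
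\begin{equation}\label{eq:design}
\normo{u}\le sR\qquad\text{and}\qquad\sum_i\alpha_if_1\big((Xu)_i\big)\ge\frac{\alpha nR^2}{8}\,.
\end{equation}
Then, for $\nu=1$ and with probability at least $1-d^{-10}/2$, the error $\bm\Delta:=\hat{\bm\beta}-\beta^*$ lies in $\cK$ and satisfies $\cE(\bm\Delta)<R$.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:meta} to the $\ell_1$ norm, with $h=2$, $\tau=1$, $b=\gamma/2$, $D=sR$ and $\delta=d^{-12}$. Fact~\ref{fact:tail}, applied to the columns of $X$ and their negatives, gives
\begin{gather*}
\omega=4\,\E\big(\normm{X^\top\beps}-\gamma/8\big)_+\le\frac{256n}{\gamma}\,d^{-18}\le\frac{\gamma\delta}{2}\,,\\
\Pr\big(\normm{X^\top\nabla F_2(\bm\eta)}\ge\gamma/2\big)\le2d^{-77}\le\delta\,.
\end{gather*}
So, except with probability $2\delta\le d^{-10}/2$, both \eqref{eq:meta} and $\normm{X^\top\nabla F_2(\bm\eta)}\le\gamma/2$ hold. Assume that they do.

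The objective is convex, so every $u$ on the segment from $0$ to $\bm\Delta$ satisfies
\begin{equation}\label{eq:basic}
F_2(\bm\eta-Xu)-F_2(\bm\eta)\le\gamma\big(\normo{\beta^*}-\normo{\beta^*+u}\big)\le\gamma\big(2\normo{u_S}-\normo{u}\big)\,.
\end{equation}
By convexity of $F_2$, the left-hand side is at least $-\frac\gamma2\normo{u}$. Hence the segment lies in $\cK$. If $\cE(\bm\Delta)\ge R$, the segment contains a point $u$ with $\cE(u)=R$. For this point, \eqref{eq:design}, \eqref{eq:meta} and \eqref{eq:basic} give
\[
3\gamma sR=\frac{\alpha nR^2}{8}\le\gamma\normo{u}+\frac\gamma2\normo{u}+\frac{\gamma D}{2}\le2\gamma sR\,,
\]
a contradiction.
\end{proof}

\paragraph{Putting everything together.}
It remains to check the deterministic condition \eqref{eq:design}.

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Take $\alpha_i=\alpha$ and $\cE(u)=\norm{Xu}/\sqrt n$. Let $u\in\cK$ with $\cE(u)=R$. The restricted eigenvalue property gives $\normo{u}\le4\sqrt k\,\norm{u}\le sR$. At most $nR^2\le m$ entries of $Xu$ exceed $1$ in absolute value. If $J$ is the set of the other entries, well-spreadness gives
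\[
F_1(Xu)\ge\tfrac12\norm{(Xu)_J}^2\ge nR^2/8\,.
\]
Lemma~\ref{lem:reg} now bounds the prediction error. Since $\bm\Delta\in\cK$, the restricted eigenvalue property bounds the parameter error.
\end{proof}

\section{Sparse linear regression with Gaussian design (Theorem~\ref{thm:gauss})}\label{sec:gauss}

We make the noise symmetric by random sign changes, as suggested in~\cite{dNS,source}, and apply Lemma~\ref{lem:reg} conditionally on the design.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Replacing $(\bm X,\beta^*,\lambda)$ by $(\bm X/\sqrt\nu,\sqrt\nu\beta^*,\lambda/\nu)$, we may assume $\nu=1$. Then $\lambda\le1$, so $s\ge4$ in \eqref{eq:params}. Multiply each observation $(\bm X_i,\bm y_i)$ by an independent uniform sign. This changes neither the estimator nor its errors. The new design has the same law as before, and it is independent of the new noise, whose entries are independent and symmetric. Let $J$ be a set of $\alpha n$ indices with $|\eta_i|\le1$. Take $\alpha_i=1$ for $i\in J$ and $\alpha_i=0$ otherwise, and let $\cE(u)=\norm{\Sigma^{1/2}u}$.

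The cone $\cK':=\{u:\normo{u}\le s\,\cE(u)\}$ contains $\cK$ and the coordinate vectors. For $T:=\{\Sigma^{1/2}u:u\in\cK',\ \cE(u)=1\}$ and a standard Gaussian vector $\bm z$,
\[
\E\sup_{v\in T}|\iprod{\bm z,v}|\le s\,\E\normm{\Sigma^{1/2}\bm z}\le s\sqrt{2\log(2d)}\le2s\sqrt{\log d}=:w\,.
\]
By the assumption on $n$, we have $R\le1$ and $Cw\le\sqrt{\alpha n}/4$, where $C$ is the constant of Fact~\ref{fact:gauss}. Apply that fact to $\bm X\Sigma^{-1/2}$ with $p=2$, and to its rows indexed by $J$ with $p=1$. Except with probability $2d^{-32}\le d^{-10}/2$, every $u\in\cK'$ satisfies
\begin{equation}\label{eq:gauss}
\norm{\bm Xu}\le2\sqrt n\,\cE(u)\qquad\text{and}\qquad\normo{(\bm Xu)_J}\ge\Big(\sqrt{\tfrac2\pi}-\tfrac14\Big)\alpha n\,\cE(u)\ge\frac{\alpha n}{2}\,\cE(u)\,.
\end{equation}

Condition on such a design. Its columns have norm at most $2\sqrt n$. If $u\in\cK$ and $\cE(u)=R$, then $\normo{u}\le sR$, and Jensen's inequality gives
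\[
\sum_{i\in J}f_1\big((\bm Xu)_i\big)\ge\alpha n\,f_1(R/2)=\alpha nR^2/8\,.
\]
By Lemma~\ref{lem:reg}, with overall probability at least $1-d^{-10}$ we have $\bm\Delta\in\cK$ and $\cE(\bm\Delta)<R$. Then $\norm{\bm\Delta}^2\le R^2/\lambda$, and $\frac1n\norm{\bm X\bm\Delta}^2\le4R^2$ by \eqref{eq:gauss}.
\end{proof}

\begin{thebibliography}{CLMW11}
\small

\bibitem[ACL19]{ACL} P.~Alquier, V.~Cottet and G.~Lecu\'e, \emph{Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions}, Ann. Statist. 47 (2019). arXiv:1702.01402.

\bibitem[BJKK17]{BJKK} K.~Bhatia, P.~Jain, P.~Kamalaruban and P.~Kar, \emph{Consistent robust regression}, NeurIPS 2017.

\bibitem[BRT09]{BRT} P.~Bickel, Y.~Ritov and A.~Tsybakov, \emph{Simultaneous analysis of Lasso and Dantzig selector}, Ann. Statist. 37 (2009).

\bibitem[CLL20]{CLL} G.~Chinot, G.~Lecu\'e and M.~Lerasle, \emph{Robust high dimensional learning for Lipschitz and convex losses}, J. Mach. Learn. Res. 21 (2020). arXiv:1905.04281.

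\bibitem[CLMW11]{CLMW} E.~Cand\`es, X.~Li, Y.~Ma and J.~Wright, \emph{Robust principal component analysis?}, J. ACM 58 (2011).

\bibitem[dLN+21]{source} T.~d'Orsi, C.-H.~Liu, R.~Nasser, G.~Novikov, D.~Steurer and S.~Tiegel, \emph{Consistent estimation for PCA and sparse regression with oblivious outliers}, NeurIPS 2021. arXiv:2111.02966, whose numbering we use.

\bibitem[dNNS23]{SoS} T.~d'Orsi, R.~Nasser, G.~Novikov and D.~Steurer, \emph{Higher degree sum-of-squares relaxations robust against oblivious outliers}, SODA 2023. arXiv:2211.07327.

\bibitem[dNS21]{dNS} T.~d'Orsi, G.~Novikov and D.~Steurer, \emph{Consistent regression when oblivious outliers overwhelm}, ICML 2021.

\bibitem[EvdG18]{EvdG} A.~Elsener and S.~van de Geer, \emph{Robust low-rank matrix estimation}, Ann. Statist. 46 (2018). arXiv:1603.09071.

\bibitem[KC26]{KC} E.~M.~Khribch and B.-E.~Ch\'erief-Abdellatif, \emph{Convex order under a tail envelope}, 2026. arXiv:2612.04017.

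\bibitem[LRS15]{LRS} T.~Liang, A.~Rakhlin and K.~Sridharan, \emph{Learning with square loss: localization through offset Rademacher complexity}, COLT 2015. arXiv:1502.06134.

\bibitem[LT91]{LT} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.

\bibitem[LW24]{LW} D.~Liu and H.~Weng, \emph{Sharp bounds for multiple models in matrix completion}, 2024. arXiv:2411.13199.

\bibitem[MZ03]{MZ} R.~Meir and T.~Zhang, \emph{Generalization error bounds for Bayesian mixture algorithms}, J. Mach. Learn. Res. 4 (2003).

\bibitem[RFP10]{RFP} B.~Recht, M.~Fazel and P.~Parrilo, \emph{Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization}, SIAM Rev. 52 (2010).

\bibitem[SBRJ19]{SBRJ} A.~Suggala, K.~Bhatia, P.~Ravikumar and P.~Jain, \emph{Adaptive hard thresholding for near-optimal consistent robust regression}, COLT 2019.

\bibitem[Sch06]{Sch} G.~Schechtman, \emph{Two observations regarding embedding subsets of Euclidean spaces in normed spaces}, Adv. Math. 200 (2006).

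\bibitem[TJSO14]{TJSO} E.~Tsakonas, J.~Jald\'en, N.~Sidiropoulos and B.~Ottersten, \emph{Convergence of the Huber regression M-estimate in the presence of dense outliers}, IEEE Signal Process. Lett. 21 (2014).

\bibitem[Ver18]{Ver} R.~Vershynin, \emph{High-Dimensional Probability}, first edition, Cambridge University Press, 2018.

\bibitem[ZLW+10]{ZLW} Z.~Zhou, X.~Li, J.~Wright, E.~Cand\`es and Y.~Ma, \emph{Stable principal component pursuit}, ISIT 2010.

\end{thebibliography}

\appendix

\section{Facts about Huber loss}

The function $f_h$ is even, convex and $h$-Lipschitz, and $f_h'(t)$ is $t$ clipped to $[-h,h]$. The next lemma is an averaged variant of \cite[Lemma A.2]{source}.

\begin{lemma}\label{lem:huber}
If $\bm\eta$ is a symmetric real random variable and $0<\tau\le h$, then for all $t\in\R$,
\[
\E\big[f_h(\bm\eta+t)-f_h(\bm\eta)\big]\ge\Pr(|\bm\eta|\le h-\tau)\cdot f_\tau(t)\,.
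\]
\end{lemma}

\begin{proof}
Both sides are even in $t$, so let $t\ge0$. By symmetry $\E f_h'(\bm\eta)=0$, so the left-hand side equals $\E\int_0^t\big(f_h'(\bm\eta+x)-f_h'(\bm\eta)\big)\,dx$. The integrand is always nonnegative, and it is at least $\min(x,\tau)=f_\tau'(x)$ when $|\bm\eta|\le h-\tau$.
\end{proof}

\section{Tools for probabilistic analysis}

\begin{fact}\label{fact:tail}
Let $\bm z$ have independent mean-zero entries in $[-1,1]$. Let $A$ be a finite set of vectors of Euclidean norm at most $\sigma$, and let $\bm W\le\max_{v\in A}\iprod{v,\bm z}$. Then for all $x>0$,
\[
\Pr(\bm W\ge x)\le|A|\,e^{-x^2/(2\sigma^2)}\qquad\text{and}\qquad\E(\bm W-x)_+\le\frac{\sigma^2}{x}\,|A|\,e^{-x^2/(2\sigma^2)}\,.
\]
If $\bm z$ is an $n\times n$ matrix, this applies to its spectral norm with $|A|\le81^n$ and $\sigma=2$.
\end{fact}

\begin{proof}
The first bound is Hoeffding's inequality with a union bound, and the second follows by integrating it. For the spectral norm, take $A=\{2vw^\top\}$, where $v$ and $w$ range over a $\frac14$-net of the unit sphere with at most $9^n$ points; see \cite[proof of Theorem 4.4.5]{Ver}.
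\end{proof}

The last fact is needed only for Theorem~\ref{thm:gauss}.

\begin{fact}\label{fact:gauss}
There is an absolute constant $C$ with the following property. Let $\bm G\in\R^{q\times d}$ and $\bm z\in\R^d$ have independent standard Gaussian entries. Let $T$ be a nonempty set of unit vectors in $\R^d$, let $w\ge\E\sup_{v\in T}|\iprod{\bm z,v}|$, and let $p\in\{1,2\}$. Then, with probability at least $1-e^{-w^2/2}$,
\[
\sup_{v\in T}\Big|\norm{\bm Gv}_p-\E\norm{\bm Gv}_p\Big|\le C\,q^{1/p-1/2}\,w\,.
\]
\end{fact}

\begin{proof}
In expectation, this is the general matrix deviation inequality (\cite{Sch}; \cite[Theorem 11.1.5]{Ver}) for the norm $\norm{\cdot}_p\le q^{1/p-1/2}\norm{\cdot}$. The supremum is a $q^{1/p-1/2}$-Lipschitz function of $\bm G$ in Frobenius norm. Gaussian concentration therefore gives the stated probability, after increasing $C$ by one.
\end{proof}

\end{document}
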